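# Exact Lyapunov Exponents in the Crossover from Real to Hermitian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute all the Lyapunov exponents of the continuous product of $N\times N$ matrices driven by the traceless Hermitian noise $S+i\alpha R$. Here $S$ and $R$ are independent isotropic Gaussian white noises, real symmetric and real antisymmetric respectively. For all $N\ge2$ and $\alpha>0$, the sum of the first $k$ exponents is expressed through one Gauss hypergeometric function, and for odd $N$ it is rational in $\alpha$. We also find the stationary law of a $k$-plane and the fluctuations of its volume. The holomorphic volume used by Gamba and Kolokolov has positive moments independent of $\alpha$; we show that the missing growth rate is the scale of a Cauchy law for its phase. The formula for the spectrum extends to every centred, traceless, $O(N)$-invariant complex Gaussian white noise with non-zero symmetric part.

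## 1. Introduction

This work concerns the time-ordered exponential $P_t$ defined by the Stratonovich equation

$$
\dot P_t=X(t)P_t,\qquad P_0=1,\qquad X=S+i\alpha R,\qquad \alpha\ge0. \tag{1}
$$

Let $\{S_j\}$ and $\{R_j\}$ be orthonormal bases, for the product $\operatorname{Tr}A^{\mathsf T}B$, of the traceless real symmetric and of the real antisymmetric $N\times N$ matrices. The coordinates of $S$ and $R$ in these bases are independent standard white noises. We write $\lambda_1\ge\dots\ge\lambda_N$ for the Lyapunov exponents and put $\Lambda_k=\lambda_1+\dots+\lambda_k$.

Gamba and Kolokolov [1], following [2], studied a real isotropic flow by replacing its rotational part with an imaginary one. This leads to (1) with $\alpha=1$ (their constant $D$ is $1/2$ here). They measured volumes by the holomorphic expression $(\sum\Delta^2)^{1/2}$, where $\Delta$ runs over minors, and found a Gaussian law with mean

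$$
\Lambda_k^0=\tfrac12k(N-k).
$$

This is the correct answer for the real flow, whatever the strength of the rotation [3, 4]. Yet the growth rates of the Hermitian model itself are known to be $2\Lambda_k^0$ [5, 6]. Thus the spectrum is constant for $\alpha^2\le0$, where the noise is real, and has doubled at $\alpha^2=1$. We ask what it does in between, and what becomes of the extra growth in the holomorphic volume.

The noise in (1) is the Pandey–Mehta interpolation between the orthogonal and unitary ensembles [7]. The solutions at its two ends rest on a symmetry group that acts transitively on $k$-planes, and there is no such group in between. Outside the isotropic setting, the closest exact results are the general real $2\times2$ case [8] and Grabsch's recent solution of the multichannel Schrödinger equation in the unitary class [9]. Neither covers (1).

We shall prove that, for $N\ge2$, $1\le k<N$ and $\alpha>0$,

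$$
\boxed{\;\Lambda_k(\alpha)=\frac{1+\alpha^2}{2}\,k(N-k)+\alpha^2(1-\alpha^2)\,\frac{F_k'(1-\alpha^2)}{F_k(1-\alpha^2)}\;} \tag{2}
$$

where $F_k(z)={}_2F_1\big(\frac k2,\frac{N-k}2;\frac{N+1}2;z\big)$. The second question is answered in Section 4.

The first half of the method has a wider scope. It gives the stationary law of $k$-planes, and an integral formula for the spectrum, when complex conjugation is replaced by any involutive $*$-automorphism of the real, complex or quaternionic matrices. In the Appendix we remove the assumption that the noise in (1) is Hermitian.

## 2. Averages over the stationary law of $k$-planes

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, with $\beta=1,2,4$ respectively. We write $\operatorname{tr}$ for the real part of the trace, and $|\det A|$ for the $\beta$-th root of the modulus of the real determinant of $A$. Let $A\mapsto A^\sigma$ be an involutive automorphism of the real algebra $M_N(\mathbb F)$ that commutes with the adjoint. It preserves $\operatorname{tr}A$, which is proportional to the trace of left multiplication by $A$. The model (1) corresponds to $\mathbb F=\mathbb C$ and $A^\sigma=\bar A$.

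Fix $\alpha>0$ and put

$$
a=\frac{1+\alpha^2}2,\qquad b=\frac{1-\alpha^2}2,\qquad \epsilon=2b=1-\alpha^2<1 .
$$

Let the family $\{X_j\}$ consist of an orthonormal basis of the $\sigma$-even traceless Hermitian matrices, together with $\alpha$ times an orthonormal basis of the $\sigma$-odd ones. The noise is $X=\sum_jX_j\dot B_j$, with independent Brownian motions $B_j$. For Hermitian $A$,

$$
\sum_j\operatorname{tr}(X_jA)\,X_j=aA+bA^\sigma-\frac{\operatorname{tr}A}{N}. \tag{3}
$$

Let $M$ be an $N\times k$ matrix of rank $k$, where $1\le k<N$. The logarithmic volume of its columns and the projector on their span are

$$
\ell=\tfrac12\log|\det M^*M|,\qquad \Pi=M(M^*M)^{-1}M^*,\qquad \Pi^\perp=1-\Pi .
$$

We put

$$
\nabla_Af(M)=\frac{d}{ds}f(e^{sA}M)\Big|_{s=0},\qquad \nabla_j=\nabla_{X_j},\qquad
L=\frac12\sum_j\nabla_j^2,\qquad \Gamma(f,g)=\sum_j\nabla_jf\,\nabla_jg .
$$

Then $L$ is the generator of $M_t=P_tM_0$. For Hermitian $A$,

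$$
\nabla_A\ell=\operatorname{tr}A\Pi,\qquad \nabla_A\Pi=\Pi^\perp A\Pi+\Pi A\Pi^\perp . \tag{4}
$$

Since the $X_j$ span the traceless Hermitian matrices, $\Pi_t$ is an elliptic diffusion on the Grassmannian.

The idea is to deform the volume so that its noise becomes orthogonal to that of $\Pi_t$. The spectrum of $\Pi\Pi^\sigma$ lies in $[0,1]$, so the following quantities are smooth:

$$
\chi=\tfrac14\log|\det(1-\epsilon\Pi\Pi^\sigma)|,\qquad \tilde\ell=\ell+\chi,\qquad K=(1-\epsilon\Pi\Pi^\sigma)^{-1}\Pi .
$$

The series $K=\Pi+\epsilon\Pi\Pi^\sigma\Pi+\cdots$ gives

$$
K=K^*=\Pi K\Pi,\qquad K^\sigma\Pi=\Pi^\sigma K,\qquad \epsilon\,\Pi K^\sigma\Pi=K-\Pi . \tag{5}
$$

These identities are rational in $\epsilon$, so they hold for all $\epsilon<1$. By the second one and its adjoint, the matrix $C=K^\sigma\Pi+\Pi K^\sigma$ satisfies $C^\sigma=C$.

A variation of $\Pi$ gives

$$
\delta\chi=-\frac\epsilon4\big[\operatorname{tr}K^\sigma\delta\Pi+\operatorname{tr}K\,\delta\Pi^\sigma\big]=-b\operatorname{tr}K^\sigma\delta\Pi .
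$$

By (4) and (5), therefore, $\nabla_A\tilde\ell=\operatorname{tr}AJ$ with

$$
J=\Pi-b\,(\Pi^\perp K^\sigma\Pi+\Pi K^\sigma\Pi^\perp)=K-bC,\qquad \operatorname{tr}J=k .
$$

From (3) and $a+b=1$ we obtain

$$
Y:=\sum_j(\nabla_j\tilde\ell)\,X_j=aK+bK^\sigma-bC-\frac kN .
$$

The essential cancellation is

$$
\Pi^\perp Y\Pi=b\,\Pi^\perp K^\sigma\Pi-b\,\Pi^\perp K^\sigma\Pi=0 .
$$

By (4), $Y$ does not move the plane. Hence

$$
\Gamma(\tilde\ell,f)=0\quad\text{for every smooth function } f \text{ of }\Pi . \tag{6}
$$

Taking $f=\chi$ and using (5), we also get

$$
v:=\Gamma(\tilde\ell,\tilde\ell)=\operatorname{tr}Y\Pi=\frac{\alpha^2}2\operatorname{tr}K+\frac k2-\frac{k^2}N . \tag{7}
$$

Next we need a Jacobian. The tangent space at a plane $W$ is $\operatorname{Hom}(W,\mathbb F^N/W)$. Let $|\det g|=1$ and $\Delta=\ell(gM)-\ell(M)$. The maps induced by $g$ on $W$ and on $\mathbb F^N/W$ have $|\det|$ equal to $e^{\Delta}$ and $e^{-\Delta}$. The Jacobian of $g$ for the uniform probability measure $d\Pi$ is thus

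$$
e^{-\beta(N-k)\Delta}e^{-\beta k\Delta}=e^{-\beta N\Delta}.
$$

So the vector field $\nabla_j$ has divergence $-\beta N\nabla_j\ell$. For the probability measure

$$
d\mu=\frac{e^{-\beta N\chi}}{Z_k(\epsilon)}\,d\Pi=\frac{|\det(1-\epsilon\Pi\Pi^\sigma)|^{-\beta N/4}}{Z_k(\epsilon)}\,d\Pi \tag{8}
$$

it follows that $\int\nabla_jf\,d\mu=\beta N\int f\,\nabla_j\tilde\ell\,d\mu$.

Now let $g$ be either a function of $\Pi$ or $\tilde\ell$ itself. In both cases $\nabla_jg$ is a function of $\Pi$. Replacing $f$ by $f\nabla_jg$ and summing over $j$ gives

$$
\int\big[\Gamma(f,g)+2f\,Lg\big]\,d\mu=\beta N\int f\,\Gamma(g,\tilde\ell)\,d\mu .
$$

In view of (6), the two cases give respectively

$$
\int f\,Lg\,d\mu=-\frac12\int\Gamma(f,g)\,d\mu \tag{9}
$$

and

$$
L\tilde\ell=\frac{\beta N}2\,v . \tag{10}
$$

By (9), $\mu$ is reversible. By ellipticity and compactness, it is the only stationary law and $\Pi_t$ converges to it in distribution. Moreover, with $\Lambda=\int L\ell\,d\mu$, there is a smooth function $h(\Pi)$ such that

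$$
L(\ell+h)=\Lambda . \tag{11}
$$

The martingale $\ell_t+h(\Pi_t)-\Lambda t$ has bracket $O(t)$. Hence $\ell_t/t\to\Lambda$ almost surely, for each $M_0$. The squared Hilbert–Schmidt norm of $\wedge^kP_t$ is the sum of $e^{2\ell_t}$ over the coordinate $k$-frames, so $\Lambda=\Lambda_k$.

Since $\int L\chi\,d\mu=0$, (10) gives $\Lambda_k=\frac{\beta N}2\int v\,d\mu$. Differentiating the normalization in (8) gives

$$
\epsilon\,\frac{Z_k'}{Z_k}=\frac{\beta N}4\int(\operatorname{tr}K-k)\,d\mu .
$$

Together with (7), this yields

$$
\Lambda_k=\frac{\beta k}2\,(aN-k)+\epsilon(1-\epsilon)\,\frac{Z_k'(\epsilon)}{Z_k(\epsilon)} . \tag{12}
$$

Lastly, (6) and (10) give, for real $\theta$,

$$
L\big(e^{i\theta\tilde\ell}f\big)=e^{i\theta\tilde\ell}\Big(L+\frac{i\theta\beta N-\theta^2}2\,v\Big)f .
$$

Put $\tau_t=\int_0^tv(\Pi_s)\,ds$. The Feynman–Kac formula then reads

$$
\big\langle e^{i\theta(\tilde\ell_t-\tilde\ell_0)}f(\Pi_t)\big\rangle=\big\langle e^{(i\theta\beta N-\theta^2)\tau_t/2}f(\Pi_t)\big\rangle .
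$$

We have proved the following.

**Theorem 1.** *For $\mathbb F$ and $\sigma$ as above, $\alpha>0$ and $1\le k<N$, the process $\Pi_t$ is reversible with unique stationary law (8), and $\Lambda_k$ is given by (12). For each $t$ and $M_0$, the pair $(\tilde\ell_t-\tilde\ell_0,\Pi_t)$ has the law of*

$$
\Big(\frac{\beta N}2\,\tau_t+\sqrt{\tau_t}\;\mathcal G,\ \Pi_t\Big),
$$

*where $\mathcal G$ is a standard Gaussian variable independent of the path of $\Pi$.*

At $\alpha=1$ the clock $\tau_t$ is deterministic, and one recovers an exactly Gaussian law. As another check, take $\mathbb F=\mathbb R$, $N=2$, and let $\sigma$ be conjugation by $\operatorname{diag}(1,-1)$. Then (12) gives $\lambda_1=\mathbf E(\epsilon)/2\mathbf K(\epsilon)$, a ratio of complete elliptic integrals of the type found in [8].

## 3. The Lyapunov spectrum

We now return to (1), so that $\beta=2$ and $\Pi^\sigma=\bar\Pi$.

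The process $(P_t^*)^{-1}$ is driven by $-X$, so it has the same law as $P_t$. Since $\det P_t=1$, it follows that $\Lambda_k=\Lambda_{N-k}$. Formula (2) has the same symmetry, and we may assume $k\le N/2$.

By the Takagi factorization, the plane has an orthonormal basis with

$$
u_i^{\mathsf T}u_j=\sqrt{x_i}\,\delta_{ij},\qquad 0\le x_i\le1 .
$$

The $x_i$ are the eigenvalues of $\Pi\bar\Pi\Pi$ on the plane. They determine the Gram matrix of the vectors $\operatorname{Re}u_i,\operatorname{Im}u_i$, and hence the $O(N)$-orbit of the plane.

Under $d\Pi$, the $x_i$ are the squared singular values of a $k\times k$ diagonal block of a matrix from the circular orthogonal ensemble. Their density is known [10] to be proportional to $\prod_{i<j}|x_i-x_j|\prod_i(1-x_i)^{(N-2k-1)/2}$. Under $\mu$ it is therefore proportional to

$$
w=\prod_{i<j}|x_i-x_j|\;\prod_i(1-x_i)^{(N-2k-1)/2}(1-\epsilon x_i)^{-N/2}. \tag{13}
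$$

For the noise (1) one has $\sum_jX_jAX_j=a\operatorname{Tr}A+bA^{\mathsf T}-A/N$. Thus (4) gives

$$
L\ell=\sum_j\operatorname{tr}(X_j\Pi^\perp X_j\Pi)=a\,k(N-k)+b\sum_i(1-x_i). \tag{14}
$$

We shall solve (11) explicitly, by reducing it to an equation in one variable.

The first step is to write $L$ in the variables $x_i$, in the region where they are distinct and lie in $(0,1)$. Put $\pi_i=u_iu_i^*$. We have $\bar\Pi u_i=\sqrt{x_i}\,\bar u_i$ and $\delta\Pi=\Pi\,\delta\Pi+\delta\Pi\,\Pi$. First-order perturbation theory then gives

$$
\delta x_i=2\sqrt{x_i}\,\operatorname{Re}\big(u_i^*\,\delta\Pi\,\bar u_i\big)+\operatorname{tr}\bar\pi_i\delta\Pi=2\operatorname{tr}\bar\pi_i\delta\Pi .
$$

Hence $\nabla_Ax_i=\operatorname{tr}AG_i$, with the traceless matrix

$$
G_i=2(\pi_i\bar\pi_i+\bar\pi_i\pi_i-2x_i\pi_i).
$$

Its part odd under conjugation is $G_i^-=-2x_i(\pi_i-\bar\pi_i)$. Both matrices are supported on the span of $u_i$ and $\bar u_i$, and these spans are mutually orthogonal. From $\operatorname{tr}\pi_i\bar\pi_i=x_i$ we find

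$$
\operatorname{tr}G_i^2=8x_i(1-x_i),\qquad \operatorname{tr}(G_i^-)^2=8x_i^2(1-x_i).
$$

It follows that

$$
\Gamma(x_i,x_j)=\operatorname{tr}G_iG_j-\epsilon\operatorname{tr}G_i^-G_j^-=8\,p(x_i)\,\delta_{ij},\qquad p(x)=x(1-x)(1-\epsilon x).
$$

The operator $L$ preserves $O(N)$-invariant functions, and (9) determines its action on them. With $\partial_i=\partial/\partial x_i$,

$$
\frac L4=\frac1w\sum_i\partial_i\,p(x_i)\,w\,\partial_i
=\sum_i\big[p(x_i)\partial_i^2+q(x_i)\partial_i\big]+\sum_{i\ne j}\frac{p(x_i)}{x_i-x_j}\,\partial_i , \tag{15}
$$

where

$$
q(x)=1-\big[2(1+\epsilon)+c\big]x+\epsilon\Big(\frac52-k\Big)x^2,\qquad c=\frac{N\alpha^2-1}2-k .
$$

This is an algebraic form of an elliptic Inozemtsev operator. Such operators are known to satisfy kernel identities [11], and we derive directly the one we need. For $z>1$ let

$$
\Psi=\prod_is_i^{-1/2},\qquad s_i=z-x_i .
$$

The second divided difference of $p$ at $z,x_i,x_j$ equals $\frac12p''(z)-\epsilon(s_i+s_j)$. Applying (15), we get

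$$
\frac{L\Psi}{4\Psi}=\sum_i\Big[\frac{3p(x_i)}{4s_i^2}+\frac{q(x_i)}{2s_i}\Big]
+\frac12\sum_{i<j}\Big[\frac{p(z)}{s_is_j}-\frac{p''(z)}2+\epsilon(s_i+s_j)\Big].
$$

Expand $p(x_i)$ and $q(x_i)$ around $z$. The term linear in $s_i$ has coefficient

$$
\epsilon\Big[-\frac34+\frac12\Big(\frac52-k\Big)+\frac{k-1}2\Big]=0 .
$$

The remaining terms are matched by

$$
\frac{\partial_z\Psi}\Psi=-\frac12\sum_i\frac1{s_i},\qquad
\frac{\partial_z^2\Psi}\Psi=\frac34\sum_i\frac1{s_i^2}+\frac12\sum_{i<j}\frac1{s_is_j}.
$$

With all coefficients evaluated at $z$, we obtain

$$
\frac14L\Psi=\Big[p\,\partial_z^2+\Big(\frac32p'-q\Big)\partial_z+\frac{k(4-k)}8\,p''-\frac k2\,q'\Big]\Psi . \tag{16}
$$

For $\nu=n+k/2$, the operator on the right sends $z^{-\nu}$ to

$$
\epsilon\,n(n-1)\,z^{-\nu+1}-n\,e_n\,z^{-\nu}+\nu\big(\nu+\tfrac12\big)z^{-\nu-1},
$$

where

$$
e_n=n+\frac{N-1}2+\epsilon\Big(n+k-\frac N2\Big).
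$$

For a function $f(y)$ on $[0,1]$, define

$$
\mathcal Rf(x)=\int f\Big(\sum_ix_i\xi_i^2\Big)\,d\xi ,
$$

where $d\xi$ is the uniform probability measure on the unit sphere of $\mathbb R^k$. Put $f_n=\mathcal Ry^n$. Writing $\Psi$ as a Gaussian integral over $\mathbb R^k$ and passing to polar coordinates, we find

$$
\Psi=\sum_{n\ge0}\frac{(k/2)_n}{n!}\,f_n\,z^{-n-k/2}.
$$

Comparison of coefficients in (16) gives

$$
\frac14Lf_n=n\Big[\epsilon\Big(n+\frac k2\Big)f_{n+1}-e_nf_n+\Big(n+\frac{k-1}2\Big)f_{n-1}\Big]. \tag{17}
$$

Consider now the operator in one variable

$$
\mathcal Af=\frac{(p\,\omega f')'}{\omega},\qquad
\omega(y)=y^{(k-1)/2}(1-y)^{(N-k)/2-1}(1-\epsilon y)^{-(N-k+1)/2}.
$$

Direct differentiation gives

$$
\mathcal Ay^n=ny^{n-1}\Big[\Big(n+\frac{k-1}2\Big)(1-y)(1-\epsilon y)-\frac{N-k}2\,y(1-\epsilon y)+\frac{N-k-1}2\,\epsilon y(1-y)\Big].
$$

This is the right-hand side of (17) with each $f_m$ replaced by $y^m$. Therefore

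$$
L\mathcal R=4\mathcal R\mathcal A \tag{18}
$$

on polynomials. By approximation in $C^2[0,1]$, it holds for all smooth $f$ in the region where (15) applies. For such $f$, the symmetric function $\mathcal Rf$ is a smooth function of the power sums $\operatorname{tr}(\Pi\bar\Pi)^n$, by Glaeser's theorem [12]. It is thus smooth on the Grassmannian, and (18) holds everywhere by continuity.

Let $m=\int_0^1y\,\omega\,dy\big/\int_0^1\omega\,dy$, and set

$$
h=\mathcal R\eta,\qquad \eta'(y)=\frac{bk}{4p(y)\omega(y)}\int_0^y(u-m)\,\omega(u)\,du . \tag{19}
$$

The function $\eta'$ is analytic at $0$, where both the integral and $p\omega$ are $y^{(k+1)/2}$ times an analytic function, non-vanishing in the case of $p\omega$. The same argument applies at $1$, with the factor $(1-y)^{(N-k)/2}$, because the integral over $[0,1]$ vanishes.

We have $4\mathcal A\eta=bk(y-m)$, so (18) gives $Lh=b(\sum_ix_i-km)$. By (14), $h$ solves (11), with

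$$
\Lambda_k=a\,k(N-k)+bk\,(1-m). \tag{20}
$$

It remains to evaluate $m$. Euler's integral and Euler's transformation [13] give, with $\mathrm B=\mathrm B(\frac{k+1}2,\frac{N-k}2)$,

$$
\int_0^1\omega\,dy=\mathrm B\,(1-\epsilon)^{-1/2}F_k(\epsilon),\qquad
\int_0^1(1-y)\,\omega\,dy=\frac{2\mathrm B}k\,(1-\epsilon)^{1/2}F_k'(\epsilon).
$$

Hence $bk(1-m)=\epsilon(1-\epsilon)F_k'/F_k$, which is (2).

The same $h$ gives the fluctuations. By (6), the bracket of the martingale $\ell_t+h(\Pi_t)-\Lambda_kt$ grows at the rate $v+\Gamma(h-\chi,h-\chi)$. By the ergodic theorem, the time average of this rate tends to

$$
V_k=\frac{\Lambda_k}N+8\int\sum_ip(x_i)\Big(\partial_ih+\frac{\epsilon}{4(1-\epsilon x_i)}\Big)^2d\mu . \tag{21}
$$

The martingale central limit theorem now completes the proof of our main result.

**Theorem 2.** *For the process (1) with $N\ge2$ and $\alpha>0$, the sums $\Lambda_k$, $1\le k<N$, are given by (2). For $k\le N/2$, the variable $(\ell_T-\Lambda_kT)/\sqrt T$ converges in law to a centred Gaussian. Its variance is given in quadratures by (13), (19) and (21).*

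Let us draw some consequences. The function $\phi_k(\alpha)=F_k(1-\alpha^2)$ is the solution, regular and equal to $1$ at $\alpha=1$, of Gegenbauer's equation

$$
(1-\alpha^2)\phi''-(N+1)\alpha\phi'=k(N-k)\phi .
$$

By Laplace's integral [13], it is the average of $\varrho^{-k}$ over $0\le\theta\le\pi$ with weight $\sin^{N-1}\theta$, where $\varrho=\alpha+\sqrt{\alpha^2-1}\cos\theta$. Since $(\alpha^2-1)\partial_\alpha\varrho=\alpha\varrho-1$, we have $(\alpha^2-1)\phi_k'=k(\phi_{k+1}-\alpha\phi_k)$. Putting $r_k=\phi_{k+1}/\phi_k$, we get

$$
\Lambda_k=a\,k(N-k)+\frac{\alpha k}2\,(r_k-\alpha),\qquad
k\,(r_k-\alpha)=(N-k)\Big(\frac1{r_{k-1}}-\alpha\Big). \tag{22}
$$

The second relation follows from $\phi_k=\phi_{N-k}$.

For odd $N$ this symmetry also gives $r_{(N-1)/2}=1$. Then (22) shows that *every exponent is a rational function of $\alpha$*. Recalling that $\lambda_{N+1-k}=-\lambda_k$, we find for example

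$$
\begin{aligned}
N=2:&\quad \lambda_1=\frac12+\frac{\alpha\sqrt{1-\alpha^2}}{2\arccos\alpha}\qquad(\alpha<1),\\[2pt]
N=3:&\quad \lambda_1=1+\frac{\alpha+\alpha^2}2,\\[2pt]
N=5:&\quad \lambda_2=1+\alpha^2+\frac{\alpha(1-\alpha^2)}{2(2+\alpha)},\qquad \lambda_1=2\lambda_2+\frac{\alpha(1-\alpha)^2}{2(2+\alpha)} .
\end{aligned}
$$

In the last case the exponents are equally spaced only at $\alpha=0$ and $\alpha=1$.

For small $\alpha$, Gauss's connection formula at $z=1$ gives

$$
\Lambda_k=\Lambda_k^0+\frac{\Gamma\big(\frac{k+1}2\big)\,\Gamma\big(\frac{N-k+1}2\big)}{\Gamma\big(\frac k2\big)\,\Gamma\big(\frac{N-k}2\big)}\;\alpha+O(\alpha^2). \tag{23}
$$

The covariance of the noise depends on $\alpha^2$ only. In this variable the spectrum has a square-root singularity at the point where the rotation turns imaginary.

For fixed $k$ and large $N$, the last term of (20) has a scaling limit at $\alpha^2=2s/N$, $s>0$. Substituting $y=u/(1+u)$ gives

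$$
\omega\,dy=u^{(k-1)/2}(1+u)^{-k/2}(1+\alpha^2u)^{-(N-k+1)/2}\,du .
$$

The last factor tends to $e^{-su}$ and is at most $(1+su/2)^{-1}$ for large $N$. By dominated convergence,

$$
\Lambda_k-a\,k(N-k)\ \longrightarrow\ \frac k2\;\frac{\int_0^\infty u^{(k-1)/2}(1+u)^{-k/2-1}e^{-su}\,du}{\int_0^\infty u^{(k-1)/2}(1+u)^{-k/2}e^{-su}\,du}. \tag{24}
$$

## 4. The holomorphic volume

Let $M_t$ consist of the first $k$ columns of $P_t$, with $1\le k<N$. By the Cauchy–Binet formula, the logarithm of the volume used in [1] is

$$
\zeta_t=\tfrac12\log\det M_t^{\mathsf T}M_t,\qquad \operatorname{Re}\zeta_t\le\ell_t .
$$

We take the continuous branch with $\zeta_0=0$, defined at first up to the first zero of the determinant.

The matrix $\Theta=M(M^{\mathsf T}M)^{-1}M^{\mathsf T}$ is a complex symmetric idempotent of rank $k$, and $\nabla_A\zeta=\operatorname{Tr}A\Theta$. This derivative vanishes identically for antisymmetric $A$, so $\alpha$ drops out. Using $\sum_jS_jAS_j=\frac12(\operatorname{Tr}A+A^{\mathsf T})-A/N$, we find

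$$
L\zeta=\sum_j\operatorname{Tr}\big(S_j(1-\Theta)S_j\Theta\big)=\Lambda_k^0,\qquad
\Gamma(\zeta,\zeta)=\operatorname{Tr}\Theta^2-\frac{k^2}N=\frac{2\Lambda_k^0}N .
$$

Thus $\operatorname{Re}\zeta_t-\Lambda_k^0t$ is a continuous local martingale. As a time-changed Brownian motion it cannot tend to $-\infty$, so almost surely the determinant never vanishes.

By Itô's formula, $\exp[s\zeta_t-(s+s^2/N)\Lambda_k^0t]$ is a local martingale. For $s\ge0$ and $t\le T$, its modulus is at most $\sup_{t\le T}e^{s\ell_t}$. This bound is integrable, since $\ell_t$ has bounded drift and diffusion coefficients. Hence

$$
\big\langle e^{s\zeta_T}\big\rangle=\exp\big[(s+s^2/N)\,\Lambda_k^0\,T\big],\qquad s\ge0 . \tag{25}
$$

These are exactly the exponential moments of the Gaussian law of [1], and they hold for every $\alpha$.

On the other hand, $e^{4(\operatorname{Re}\zeta-\ell)}$ is a real-analytic function of $\Pi$ that is not identically zero. It is therefore positive $\mu$-almost everywhere. Since $\Pi_T$ converges in law to $\mu$, the difference $\operatorname{Re}\zeta_T-\ell_T$ is tight, and $\operatorname{Re}\zeta_T/T\to\Lambda_k$ in probability.

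For $s\ge0$ and $T\ge1$, the variables $e^{s\operatorname{Re}\zeta_T/T}\le e^{s\ell_T/T}$ are bounded in $L^2$. They therefore converge to $e^{s\Lambda_k}$ in $L^1$. Replacing $s$ by $s/T$ in (25) gives

$$
\big\langle e^{is\operatorname{Im}\zeta_T/T}\big\rangle\ \longrightarrow\ e^{-s(\Lambda_k-\Lambda_k^0)} .
$$

Negative $s$ is covered by complex conjugation. Finally, (20) with $0\le m\le1$ shows that $\Lambda_k-\Lambda_k^0\ge\min(1,\alpha^2)\Lambda_k^0>0$. We have obtained the following.

**Theorem 3.** *For the process (1) with $\alpha>0$ and $1\le k<N$, the identity (25) holds for all $T$. As $T\to\infty$,*

$$
\frac{\zeta_T}T\ \longrightarrow\ \Lambda_k(\alpha)+i\,\big(\Lambda_k(\alpha)-\Lambda_k^0\big)\,\mathcal C
$$

*in law, where $\mathcal C$ is a standard Cauchy variable.*

The limit is the harmonic measure of the half-plane $\operatorname{Re}z<\Lambda_k(\alpha)$, seen from the point $\Lambda_k^0$. Any function that is holomorphic in this half-plane, and bounded and continuous on its closure, therefore averages to its value at $\Lambda_k^0$. This is how the holomorphic averages of [1] reproduce the real flow, although the complex flow grows faster.

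## 5. Conclusions

We have determined the Lyapunov spectrum along the whole passage from real to Hermitian noise, in every dimension. Two facts made this possible. The deformed volume $\tilde\ell$ has a noise orthogonal to that of the plane, which fixes the stationary law. The relation (18) then reduces the problem in $k$ variables to a problem in one.

We add some remarks on related work. Extracting $\Lambda_k$ from a stationary law for each $k$ separately goes back to Furstenberg. It is also the route of [9], where the answer is likewise a logarithmic derivative, there of a $k$-fold integral. The singularity (23) is of the kind found by Derrida and Hilhorst [14] for $2\times2$ products. Cauchy laws for windings go back to Spitzer [15], and have been obtained for determinants on symmetric spaces in [16]. The point of Theorem 3 is that the scale equals the excess of the Lyapunov exponent, and so is given by (2).

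The two ends of the family (1) describe disordered wires with chiral symmetry, with and without time-reversal invariance [17, 6]. In that language, (2) gives the inverse decay lengths throughout the crossover, for any number of channels.

We have not found the stationary law of the complete flag. For this reason our results on fluctuations concern one $k$-volume at a time, and the covariances between different $k$ remain open.

## Appendix

The substitution made in [1] is one of many ways of making an isotropic velocity gradient complex. We show here that the others reduce to (2).

Let $X$ be any centred Gaussian white noise with values in the traceless complex matrices, whose law is invariant under $X\mapsto OXO^{\mathsf T}$ for $O\in O(N)$. Write

$$
X=S+iS'+R+iR',
$$

with $S,S'$ real symmetric and $R,R'$ real antisymmetric.

The traceless symmetric and the antisymmetric matrices carry inequivalent, absolutely irreducible representations of $O(N)$. By Schur's lemma, the complex coordinates of $X$ along the $S_j$ and $R_j$ are therefore independent, and identically distributed within each of the two families. Let $2D_s,2D_s',2D_r,2D_r'$ be the intensities of the coordinates of $S,S',R,R'$. Correlations between $S$ and $S'$, and between $R$ and $R'$, are allowed.

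For a real matrix $A$ write $\nabla_{zA}=z\,\mathsf d_A+\bar z\,\bar{\mathsf d}_A$. The holomorphic derivations $\mathsf d$ commute with the antiholomorphic derivations $\bar{\mathsf d}$. Put

$$
\Omega_S=\sum_j\mathsf d_{S_j}^2,\qquad \Xi_S=\sum_j\mathsf d_{S_j}\bar{\mathsf d}_{S_j},
$$

and define $\Omega_R,\Xi_R$ in the same way. The generator of $M_t$ is

$$
\mathcal L=\kappa_s\Omega_S+\bar\kappa_s\bar\Omega_S+2(D_s+D_s')\,\Xi_S+\kappa_r\Omega_R+\bar\kappa_r\bar\Omega_R+2(D_r+D_r')\,\Xi_R ,
$$

where $\operatorname{Re}\kappa_s=D_s-D_s'$ and $\operatorname{Re}\kappa_r=D_r-D_r'$.

Let $f=\ell+h$, where $h$ is any smooth, real, $O(N)$-invariant function of $\Pi$. Invariance gives $(\mathsf d_{R_j}+\bar{\mathsf d}_{R_j})f=0$, and hence

$$
\Omega_Rf=\bar\Omega_Rf=-\Xi_Rf . \tag{26}
$$

Next, $\Omega_S-\Omega_R$ is the holomorphic Casimir operator. Introduce

$$
\mathsf d_{ij}=\sum_{l}M_{jl}\frac{\partial}{\partial M_{il}},\qquad
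\mathsf e_{ln}=\sum_{i}M_{il}\frac{\partial}{\partial M_{in}},\qquad
\mathsf e=\sum_l\mathsf e_{ll}.
$$

Reordering the derivatives gives

$$
\Omega_S-\Omega_R=\sum_{i,j}\mathsf d_{ij}\mathsf d_{ji}-\frac{\mathsf e^2}N=\sum_{l,n}\mathsf e_{ln}\mathsf e_{nl}+(N-k)\,\mathsf e-\frac{\mathsf e^2}N .
$$

Since $f(Mg)=f(M)+\log|\det g|$ for $g\in GL_k(\mathbb C)$, we have $\mathsf e_{ln}f=\frac12\delta_{ln}$. Therefore

$$
(\Omega_S-\Omega_R)f=(\bar\Omega_S-\bar\Omega_R)f=\Lambda_k^0 . \tag{27}
$$

Substituting (26) and (27), we obtain

$$
\mathcal Lf=2(D_s-D_s')\,\Lambda_k^0+2(D_s+D_s')(\Xi_S-\Xi_R)f+4(D_s'+D_r')\,\Xi_Rf . \tag{28}
$$

The generator $L$ of (1) is the case $D_s=\frac12$, $D_r'=\frac{\alpha^2}2$, $D_s'=D_r=0$. Suppose that $D_s+D_s'>0$, and put

$$
D=D_s+D_s',\qquad \alpha^2=\frac{D_s'+D_r'}{D_s+D_s'} . \tag{29}
$$

Then (28) says that

$$
\mathcal Lf=2D\,Lf-4D_s'\Lambda_k^0 .
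$$

If $\alpha>0$, take for $h$ a solution of (11), averaged over $O(N)$. Then $\mathcal Lf$ is constant, and the martingale argument following (11) applies unchanged. If $\alpha=0$, the noise is real and the coordinate frames stay real. On real frames $L\ell=\Lambda_k^0$, so we may take $h=0$. Setting $\Lambda_k(0)=\Lambda_k^0$, we arrive at the following.

**Theorem 4.** *Let $X$ be a centred, traceless, $O(N)$-invariant complex Gaussian white noise with $D_s+D_s'>0$. For $1\le k<N$, the Lyapunov exponents of its time-ordered exponential satisfy*

$$
\lambda_1+\dots+\lambda_k=2D\,\Lambda_k(\alpha)-2D_s'\,k(N-k),
$$

*with $D$ and $\alpha$ given by (29), and $\Lambda_k(\alpha)$ by (2) when $\alpha>0$.*

In particular, the spectrum depends neither on the strength $D_r$ of the real rotation nor on the correlations between the real and imaginary parts of the noise.
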